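# On approximating convex bodies monotonically with an order-optimal number of facets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Benson type algorithms approximate a convex body with a prescribed Hausdorff error, but their result need not respect inclusions or depend continuously on the body. We show that both properties can be obtained at no cost in the order of complexity. For fixed $q\ge2$ and every $\varepsilon\in(0,1]$, we construct an outer $\varepsilon$-approximation of the compact convex subsets of the unit ball of $\mathbb R^q$ which is monotone, Lipschitz continuous and has $O(\varepsilon^{-(q-1)/2})$ facets. It is given by a list of normals and tolerances which does not depend on the body. A variant of the dual Benson type algorithm computes it from $O(\varepsilon^{-(q-1)/2})$ exactly solved weighted sum scalarizations. Both orders are optimal. If a monotone outer approximation must also be idempotent, the optimal number of facets is of the larger order $\varepsilon^{-q(q-1)/(q+1)}$.

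## 1 Introduction

Let $X\subseteq\mathbb R^n$ be nonempty, convex and compact, and let $G\in\mathbb R^{q\times n}$. We consider the convex projection problem

$$\text{approximate}\quad Y:=\{Gx\mid x\in X\}\quad\text{by a polytope.}\tag{CPP}$$

The dimension $q\ge2$ is fixed, and $Y$ is assumed to lie in the Euclidean unit ball $B$. Löhne, Zhao and Shao [15] solve (CPP) by applying Benson type algorithms [6, 14] to the multiobjective convex program

$$\min\ \begin{pmatrix}Gx\\-e^TGx\end{pmatrix}\quad\text{s.t.}\quad x\in X,\tag{MOCP}$$

where $e=(1,\dots,1)^T$. They prove that the tolerance $\varepsilon$ leads to a Hausdorff error of at most $\varepsilon\sqrt{q^2+q-1}$. One of their motivations is a calculus of polyhedra [8] in which the operations are carried out as projections.

In such a calculus an approximation $Y\mapsto A(Y)$ plays the role of rounding, and an error bound is only one of the properties that a rounding should have. It should also be *monotone*,

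$$Y\subseteq Y'\quad\Longrightarrow\quad A(Y)\subseteq A(Y'),$$

and a small change of $Y$ should cause a small change of $A(Y)$. These are the properties used to prove that rounded set iterations converge. A perturbation of the worst case example of [15] shows that the primal Benson type algorithm has neither (Example 1).

Without such requirements, $O(\varepsilon^{-(q-1)/2})$ facets suffice for the error $\varepsilon$, and this order is optimal [7, 10]. The usual monotone method is to intersect the supporting half-spaces with normals from a fixed list, see e.g. [12, 19]. It needs $\Omega(\varepsilon^{-(q-1)})$ facets. Rounding all coefficients to a grid lowers the exponent to $q(q-1)/(q+1)$, by a theorem of Andrews [1]. We are not aware of an earlier monotone method with a smaller exponent.

Our main result (Theorem 10) closes this gap. There are a finite set $U$ of unit vectors and tolerances $b(u)\in(0,\varepsilon]$ such that, for *every* nonempty compact convex set $Y\subseteq B$, the polytope

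$$A(Y):=\Big\{y\in\mathbb R^q\ \Big|\ u^Ty\le\max_{z\in Y}u^Tz+b(u)\ \text{ for all }u\in U\Big\}\tag{1}$$

satisfies

$$Y\subseteq A(Y)\subseteq Y+\varepsilon B\qquad\text{and has}\qquad O\big(\varepsilon^{-(q-1)/2}\big)\ \text{facets.}$$

The list $U$ is necessarily long. However, the tolerances make all but roughly the square root of its inequalities redundant, whatever the body is. The map $A$ is monotone and commutes with translations. At the cost of a constant factor in the number of facets, its Lipschitz constant can be made at most any prescribed number greater than one. Moreover, a variant of the dual Benson type algorithm finds $A(Y)$ with $O(\varepsilon^{-(q-1)/2})$ scalarizations. Its result is the same for all selection rules and all choices of optimal solutions.

Rounding of numbers is also idempotent. For convex bodies this property is expensive. Every family of polytopes which is closed under intersection and approximates all convex bodies in $B$ with error $\varepsilon$ contains a member with

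$$\Omega\big(\varepsilon^{-q(q-1)/(q+1)}\big)\ \text{facets}$$

(Theorem 14). It follows that rounding the coefficients to a grid has the optimal order among monotone idempotent outer approximations.

Methods of optimal order for a single body include Kamenev's non-adaptive method [13] and the norm minimizing algorithm of Ararat, Ulus and Umer [2]. They come with no guarantee of monotonicity. Rieger [18] notes that even taking support points in fixed directions is not monotone.

Our proofs use several known ideas. Arya, da Fonseca and Mount [4] place the vertices of an approximation in layers according to the volumes of Macbeath regions. Layers of decreasing thickness and a dual count of the small regions appear in the subsequent paper [3]. In both papers the layers are built for a given body, whereas ours are fixed in advance. The link between such regions and random polytopes goes back to Bárány and Larman [5]. The effect of random perturbations on the convex hull of a given point set is studied in [9]. For the lower bound we adapt the idea of a randomly placed sphere, which Valtr [20] and Dumitrescu and Tóth [11] use to find points in convex position in dense sets.

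Section 2 collects notation and auxiliary results. The algorithm and the main theorem are given in Section 3. Section 4 treats idempotent approximations, and Section 5 concludes.

## 2 Preliminaries

We set $d:=q-1$. The letters $c$ and $C$ denote positive constants which depend only on $q$ and may change from line to line. We write $\|\cdot\|$ for the Euclidean norm, $\mathbb S$ for the unit sphere and $Q$ for the cube $[-1,1]^q$. The family of nonempty compact convex subsets of $B$ is denoted by $\mathcal K$. The support function of $Y$ is $h_Y(u):=\sup_{y\in Y}u^Ty$. For compact convex sets, the Hausdorff distance is

$$d_H(Y,Y')=\max_{u\in\mathbb S}|h_Y(u)-h_{Y'}(u)|.$$

For $u\in\mathbb S$, the number $h_Y(u)$ is the optimal value of

$$\max\ u^TGx\quad\text{s.t.}\quad x\in X.\tag{P$(u)$}$$

This is the weighted sum scalarization of (MOCP) with the nonnegative weight vector $(e-u,1)$. We assume that scalarizations are solved exactly.

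**Example 1.** Let $q=2$ and $Y_t:=\operatorname{conv}\{(0,0),(1+t,0),(\frac14,\frac12)\}$ for small $t\ge0$. We run the primal algorithm of [15] with tolerance $\frac14$. The set $Y_0$ is the worst case example given there.

The first cut is $e^Tv\ge0$. Afterwards the only vertex outside the upper image is $(0,1+t,-1-t)$. Its distance from the upper image in direction $e$ is

$$\min_{y\in Y_t}\max\{y_1,\ y_2-1-t,\ 1+t-y_1-y_2\}=\frac14+\frac{t(\frac34+t)}{1+2t}.$$

For $t=0$ the vertex is accepted, and the outer approximation of $Y_0$ contains $(0,1)$. For $t>0$ the minimum is attained in the relative interior of an edge of $Y_t$, and the algorithm adds a cut which yields $y_1+(\frac32+2t)y_2\le1+t$. Thus $Y_0\subseteq Y_t$ and $Y_t\to Y_0$, but the distance of $(0,1)$ from the approximation of $Y_t$ stays bounded away from zero.

A *template* is a pair $(U,b)$ of a finite set $U\subseteq\mathbb S$ and a function $b:U\to(0,\infty)$. It defines a map $A$ by (1).

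**Proposition 2.** *For every template and all $Y,Y'\in\mathcal K$, the following statements hold.*

1. *$Y\subseteq\operatorname{int}A(Y)$, and $Y\subseteq Y'$ implies $A(Y)\subseteq A(Y')$.*
2. *$A(Y+\{y\})=A(Y)+\{y\}$ for $y\in\mathbb R^q$.*
3. *$\lambda A(Y)+(1-\lambda)A(Y')\subseteq A(\lambda Y+(1-\lambda)Y')$ for $\lambda\in[0,1]$.*
4. *If $b\ge\beta>0$ and $A(K)\subseteq K+\varepsilon B$ for all $K\in\mathcal K$, then $d_H(A(Y),A(Y'))\le\frac\varepsilon\beta\,d_H(Y,Y')$.*

*Proof.* The first three statements follow from (1), since $h_Y$ is monotone and Minkowski linear in $Y$. For the last one let $u\in\mathbb S$. By linear programming duality there are $\lambda_w\ge0$ with $u=\sum_{w\in U}\lambda_ww$ and

$$h_{A(Y)}(u)=\sum_w\lambda_w\big(h_Y(w)+b(w)\big)\ge h_Y(u)+\beta\sum_w\lambda_w.$$

Hence $\sum_w\lambda_w\le\varepsilon/\beta$, and therefore

$$h_{A(Y')}(u)\le\sum_w\lambda_w\big(h_{Y'}(w)+b(w)\big)\le h_{A(Y)}(u)+\frac\varepsilon\beta\,d_H(Y,Y').$$

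Interchanging $Y$ and $Y'$ completes the proof. ∎

By the third statement, if $s\mapsto Y(s)$ has a convex graph, then so has $s\mapsto A(Y(s))$. This applies, for instance, when $s$ is the right-hand side of the convex constraints defining $X$.

**Example 3.** Suppose that $A(Y)\subseteq Y+\varepsilon B$ for all $Y\in\mathcal K$. Let $u\in\mathbb S$ and $Y=B\cap u^\perp$. If every element of $U$ had an angle of at least $\arctan(2\varepsilon)$ with $u$, then $2\varepsilon u$ would belong to $A(Y)$. Thus $U$ meets every cap of this angular radius, and $|U|\ge c\varepsilon^{-d}$. If $b$ is constant, every $u\in U$ defines a facet of $A(B)$. The same holds for $b=0$.

We need the following facts on self-concordant barriers. Existence is [17, Theorem 2.5.1]. The listed properties follow from [16, Theorems 4.1.3, 4.1.5, 4.1.6, 4.2.4 and 4.2.5].

**Theorem 4** ([16, 17]). *There is $\nu\ge1$, depending only on $q$, such that every convex body $L\subseteq\mathbb R^q$ admits a $C^3$ function $F:\operatorname{int}L\to\mathbb R$ with positive definite Hessian and the following properties. For $x\in\operatorname{int}L$ let $\|v\|_x:=(v^T\nabla^2F(x)v)^{1/2}$ and $E(x,r):=\{z\in\mathbb R^q\mid\|z-x\|_x\le r\}$. Then:*

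* (B1) *$E(x,1)\subseteq L$.*
* (B2) *If $s:=\|z-x\|_x<1$, then $(1-s)\|v\|_x\le\|v\|_z\le(1-s)^{-1}\|v\|_x$ for all $v$.*
* (B3) *$\nabla F(x)^T(z-x)\le\nu$ for all $z\in L$.*
* (B4) *If $x+v\in L$ and $x-v\in L$, then $\|v\|_x\le3\nu$.*

Finally, we record a standard discretization of convex sets.

**Lemma 5.** *There is $\kappa>0$, depending only on $d$, with the following property. For $\eta\in(0,1]$ there is a family of at most $(2/\eta)^\kappa$ compact subsets of $[0,1]^d$ such that every compact convex set $K\subseteq[0,1]^d$ has members $D^-\subseteq K\subseteq D^+$ with*

$$\operatorname{vol}D^-\ge c\operatorname{vol}K-C\eta,\qquad\operatorname{vol}D^+\le C(\operatorname{vol}K+\eta).$$

*Proof.* Let $I:=[-\eta,\eta]^d$. For a simplex $\Delta$, choose for each vertex a cube of the grid $\eta\mathbb Z^d$ containing it, and let $\Delta^\eta$ be the convex hull of these cubes. Then $\Delta\subseteq\Delta^\eta\subseteq\Delta+I$. The family consists of the empty set and the sets $\Delta^\eta\cap[0,1]^d$, where $\Delta$ lies in a box of sufficiently large constant size. It has the required cardinality.

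A convex body in $\mathbb R^d$ is contained in the image of its largest inscribed simplex under the homothety with ratio $-d$ about the centroid of that simplex. For $K\ne\emptyset$ we apply this to $K+I$. We obtain a simplex $\Delta\supseteq K$ of volume at most $C(\operatorname{vol}K+\eta)$ and take $D^+:=\Delta^\eta\cap[0,1]^d$.

The set $K':=\{x\mid\{x\}+I\subseteq K\}$ has volume at least $\operatorname{vol}K-C\eta$, since the surface area of $K$ is bounded by a constant. If $\operatorname{vol}K'=0$, take $D^-:=\emptyset$. Otherwise take $D^-:=\Delta^\eta$ for a largest simplex $\Delta$ in $K'$. ∎

## 3 Bounds for monotone approximations

The dual Benson type algorithm takes a facet of the current inner approximation and solves the weighted sum scalarization for its normal. Our variant takes a facet of the *rounded* inner approximation. The template replaces the tolerance in the stopping criterion.

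> **Algorithm 1.** Dual Benson type algorithm with a template
>
> **Input:** a template $(U,b)$, a point $y^0\in Y$
>
> **Output:** the outer approximation $A(Y)$ of $Y$
>
> 1. $Y_{inner}\leftarrow\{y^0\}$; $T\leftarrow\emptyset$;
> 2. **while** $A(Y_{inner})$ has a facet whose outer unit normal is not in $T$ **do**
> 3. $\quad$ choose such a normal $u$;
> 4. $\quad x\leftarrow$ solve (P$(u)$);
> 5. $\quad Y_{inner}\leftarrow\operatorname{conv}(Y_{inner}\cup\{Gx\})$; $T\leftarrow T\cup\{u\}$;
> 6. **return** $A(Y_{inner})$

**Proposition 6.** *Every run of Algorithm 1 terminates and returns $A(Y)$. The number of facets of $A(Y)$ is at most the number of scalarizations solved.*

*Proof.* Each iteration adds a new element of $U$ to $T$, so the run is finite. The polyhedron $A(Y_{inner})$ has nonempty interior and is thus described by its facet inequalities. At termination their normals lie in $T$, and $h_{Y_{inner}}=h_Y$ on $T$. Hence $A(Y)\subseteq A(Y_{inner})$. The reverse inclusion holds by monotonicity. ∎

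Our template will consist of layers of random directions. Each layer is denser than the preceding one and has a slightly larger tolerance. An inequality can then matter only where the preceding layer is too sparse for $Y$. We now make this precise.

For $Y\in\mathcal K$ let

$$g(x):=h_Y(x)+2\|x\|,\qquad\text{so that}\qquad\|x\|\le g(x)\le3\|x\|.$$

Let $\delta\in(0,\frac18]$. A finite set $U\subseteq\mathbb S$ is said to *$\delta$-resolve* $u\in\mathbb S$ if there are $\lambda_w\ge0$ with

$$u=\sum_{w\in U}\lambda_ww,\qquad(1-\delta)\sum_{w\in U}\lambda_wg(w)\le g(u).\tag{2}$$

The set of unit vectors which are not $\delta$-resolved by $U$ is denoted by $Z(Y,U,\delta)$. In particular, $Z(Y,\emptyset,\delta)=\mathbb S$.

A set $Z\subseteq\mathbb S$ is called *$\delta$-narrow* for $Y$ if

$$h_Y(u)-u^Ty'\le4\delta$$

whenever $u,u'\in Z$ and $y'$ maximizes $y\mapsto u'^Ty$ over $Y$. Thus one scalarization serves all directions of a narrow set, up to the error $4\delta$.

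**Lemma 7.** *Let $(U,b)$ be a template, and let $b$ have the constant value $\beta\le2$ on $U_0\subseteq U$. If $U_0$ $\delta$-resolves $u$, then*

$$h_{A(Y)}(u)\le h_Y(u)+\beta+4\delta.$$

*Proof.* The coefficients in (2) satisfy $\sum_w\lambda_w\ge\|u\|=1$ and $\sum_w\lambda_wg(w)\le g(u)+4\delta$. Hence

$$h_{A(Y)}(u)\le\sum_w\lambda_w\big(g(w)-(2-\beta)\big)\le g(u)+4\delta-(2-\beta),$$

which is the claim. ∎

Let $\mu$ be the distribution of $x/\|x\|$ for $x$ uniformly distributed in $Q$. For a cone $V$ we write $\mu(V):=\mu(V\cap\mathbb S)=2^{-q}\operatorname{vol}(V\cap Q)$. We set $\operatorname{cone}D:=\{\lambda z\mid\lambda>0,\ z\in D\}$.

The next proposition shows that the unresolved directions can be covered by few narrow sets, unless $U$ leaves holes of large total measure.

**Proposition 8.** *Let $Y\in\mathcal K$, $\delta\in(0,\frac18]$, and let $U\subseteq\mathbb S$ be finite. There are $t\ge0$, $\delta$-narrow sets $Z_1,\dots,Z_t$ with union $Z(Y,U,\delta)$, and cones $W_j\subseteq V_j$ generated by compact convex sets not containing the origin, such that:*

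1. *The cones $W_j$ are pairwise disjoint and contain no element of $U$.*
2. *$Z_j\subseteq V_j$, and $V_j\cap\mathbb S$ lies in a ball of radius $\sqrt{8\delta}$.*
3. *$\mu(V_j)\le C\mu(W_j)$.*
4. *$t^2\le C\delta^{-d}\sum_{j=1}^t\mu(W_j)$.*

*Proof.* We apply Theorem 4 to $L:=\{x\mid g(x)\le1\}$, which satisfies $\frac13B\subseteq L\subseteq B$. For $u\in\mathbb S$ let $x(u):=(1-\delta)u/g(u)$. Every such point $x$ has $g(x)=1-\delta$, and

$$\|x\|_x\le\frac{3\nu}\delta,\qquad|g(z)-(1-\delta)|\le s\delta\quad\text{for }z\in E(x,s),\ s\le1.\tag{3}$$

The first estimate follows from (B4), because $x\pm\delta x\in L$. The upper bound for $g(z)$ follows from (B1) and convexity. Applying it to $2x-z$ gives the lower bound.

*Choice of the centers.* Let $r:=1/(100\nu)$, $x=x(u)$ and $x'=x(u')$. We claim that

$$\operatorname{cone}E(x,r)\cap\operatorname{cone}E(x',r)\ne\emptyset\quad\Longrightarrow\quad x'\in E(x,\tfrac14).\tag{4}$$

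Indeed, let $z\in E(x,r)$ and $z'=\lambda z\in E(x',r)$ with $\lambda>0$. From (3) we get $|\lambda-1|\le3r\delta$ and

$$\|z'-x\|_x\le\lambda\|z-x\|_x+|\lambda-1|\,\|x\|_x\le2r+9\nu r\le0.11.$$

Two applications of (B2) give $\|x'-z'\|_x\le r/(0.89(1-r))\le0.02$. This proves (4).

Among the points $x(u)$ with $u\in Z(Y,U,\delta)$, choose a maximal family $x_1,\dots,x_t$ for which the cones over the ellipsoids $E(x_j,r)$ are pairwise disjoint. The family is finite, since the set $\{g=1-\delta\}$ is compact and the volumes of these ellipsoids are therefore bounded below. Define

$$V_j:=\operatorname{cone}E(x_j,\tfrac14),\qquad Z_j:=\{u\in Z(Y,U,\delta)\mid x(u)\in E(x_j,\tfrac14)\}.$$

Then $Z_j\subseteq V_j$. By (4) and maximality, the sets $Z_j$ cover $Z(Y,U,\delta)$.

*The sets $Z_j$ are narrow.* Let $u,u'\in Z_j$, $x=x(u)$, $x'=x(u')$, and let $y'\in Y$ be a maximizer for $u'$. By (B2) we have $\|x-x'\|_{x'}\le\frac23$, so $2x'-x\in L$. The vector $p:=y'+2u'$ satisfies $p^Tz\le g(z)$ for all $z$, with equality for $z=x'$. Thus $2(1-\delta)-p^Tx\le1$, that is, $g(x)-p^Tx\le\delta$. On the other hand,

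$$g(x)-p^Tx=\|x\|\big(h_Y(u)-u^Ty'+2(1-u^Tu')\big).$$

Since $\|x\|\ge\frac14$, we obtain $h_Y(u)-u^Ty'\le4\delta$.

*Statement 1.* By (2), the point $x_j$ does not belong to the convex hull of $0$ and the points $w/g(w)$, $w\in U$. Hence there is a vector $a_j$ with $a_j^Tx_j>0$ and $a_j^Tx_j>a_j^Tw/g(w)$ for all $w\in U$. Let

$$E_j^+:=\{z\in E(x_j,r)\mid a_j^Tz\ge a_j^Tx_j\},\qquad W_j:=\operatorname{cone}E_j^+.$$

These cones are pairwise disjoint. If $w\in U$ were a positive multiple of some $z\in E_j^+$, then $g(z)\le1$ would give $a_j^Tw/g(w)=a_j^Tz/g(z)\ge a_j^Tx_j$, a contradiction.

*Statement 2.* Let $z\in E(x_j,\frac14)$, $\bar z:=2x_j-z$ and $u_j:=x_j/\|x_j\|$. Both $z$ and $\bar z$ lie in $L$, so $g(z)+g(\bar z)-2g(x_j)\le2\delta$. Since $h_Y$ is convex, this yields

$$(\|z\|-u_j^Tz)+(\|\bar z\|-u_j^T\bar z)\le\delta.$$

Both terms are nonnegative, and $\|z\|\ge\frac14$ by (3). Hence the squared distance between $z/\|z\|$ and $u_j$ is at most $8\delta$.

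*Statement 3.* Let $v_j:=\operatorname{vol}E(x_j,1)$. The half-ellipsoid $E_j^+$ has volume $r^qv_j/2$. By (3) it lies in $W_j\cap\{1-2\delta\le g\le1\}$, whose volume is at most $2q\delta\operatorname{vol}(W_j\cap L)$. Therefore

$$v_j\le C\delta\,\mu(W_j).\tag{5}$$

Again by (3), each point of $V_j\cap\{1-\delta\le g\le1\}$ has the form $\lambda z$ with $z\in E(x_j,\frac14)$ and $|\lambda-1|\le2\delta$. It thus lies in $E(x_j,7\nu)$. Consequently,

$$c\delta\,\mu(V_j)\le\delta\operatorname{vol}(V_j\cap L)\le(7\nu)^qv_j.$$

Together with (5) this gives the statement.

*Statement 4.* Let $z\in E(x_j,r)$. Then $g(z)\le1-\delta/2$, so $\{z\}+\frac\delta6B\subseteq L$, and (B3) gives $\|\nabla F(z)\|\le6\nu/\delta$. By (B2) we have $\det\nabla^2F(z)\ge c/v_j^2$. The map $\nabla F$ is injective and the ellipsoids $E(x_j,r)$ are disjoint. A change of variables yields

$$c\sum_{j=1}^t\frac1{v_j}\le\sum_{j=1}^t\int_{E(x_j,r)}\det\nabla^2F(z)\,dz\le\operatorname{vol}\Big(\frac{6\nu}\delta B\Big)\le C\delta^{-q}.$$

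By the Cauchy–Schwarz inequality and (5),

$$t^2\le\Big(\sum_j\frac1{v_j}\Big)\Big(\sum_jv_j\Big)\le C\delta^{1-q}\sum_j\mu(W_j).\qquad∎$$

We next show that a random set has small holes for all bodies simultaneously.

**Proposition 9.** *Let $\ell\ge3$ and $m\ge M:=2q\ell^d$ be integers, and let $\delta:=\ell^{-2}$ and $R:=2m/M$. Let $U$ and $U'$ consist of $m$ and $2^qm$ independent samples from $\mu$, respectively. With probability at least $1-2R^{-4}$, the following statements hold for all $Y\in\mathcal K$, with a constant $C_0$ depending only on $q$.*

1. *$Z(Y,U,\delta)$ is a union of at most $C_0\frac MR\log R$ sets which are $\delta$-narrow for $Y$.*
2. *$Z(Y,U,\delta)$ contains at most $C_0\frac MR\log^2R$ elements of $U'$.*

*Proof.* Divide each facet of $Q$ into $\ell^d$ congruent cubes. We call the $M$ cones over these cubes *cells*. Each cell has measure $1/M$, and within a cell $\mu$ is proportional to the volume in the generating cube.

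Apply Lemma 5 with $\eta=M/m=2/R$ to each cube and pass to cones. This gives a family $\mathcal D$ of at most $MR^\kappa$ cones, which does not depend on $Y$. For every cone $V$ over a compact convex subset of one of the cubes there are $D^-,D^+\in\mathcal D$ with

$$D^-\subseteq V\subseteq D^+,\qquad\mu(D^-)\ge c\mu(V)-\frac Cm,\qquad\mu(D^+)\le C\Big(\mu(V)+\frac1m\Big).\tag{6}$$

For a subfamily $\mathcal S\subseteq\mathcal D$, let $D_{\mathcal S}$ be its union and

$$\Phi(\mathcal S):=\frac M{R^2}+\big((\kappa+2)|\mathcal S|+4\big)\log R.$$

Then

$$\sum_{\mathcal S\subseteq\mathcal D}\exp(-\Phi(\mathcal S))=R^{-4}\exp(-M/R^2)\,(1+R^{-\kappa-2})^{|\mathcal D|}\le R^{-4}.$$

The set $U$ misses $D_{\mathcal S}$ with probability at most $\exp(-m\mu(D_{\mathcal S}))$. The expectation of $\exp|U'\cap D_{\mathcal S}|$ is at most $\exp(2^{q+1}m\mu(D_{\mathcal S}))$. By Markov's inequality and a union bound, with probability at least $1-2R^{-4}$ all subfamilies $\mathcal S$ satisfy

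$$U\cap D_{\mathcal S}=\emptyset\quad\Longrightarrow\quad m\mu(D_{\mathcal S})\le\Phi(\mathcal S),\tag{7}$$

$$|U'\cap D_{\mathcal S}|\le2^{q+1}m\mu(D_{\mathcal S})+\Phi(\mathcal S).\tag{8}$$

Assume that (7) and (8) hold. Let $Y\in\mathcal K$ be arbitrary and take the sets from Proposition 8. We may assume $t\ge1$. By its second statement, each $V_j$ meets at most $C$ cells.

Apply (6) to the intersection of $W_j$ with a cell carrying the largest share of its measure. We obtain $D_j^-\subseteq W_j$ with $\mu(D_j^-)\ge c\mu(W_j)-C/m$. These cones are disjoint and miss $U$, so (7) gives

$$m\sum_j\mu(W_j)\le C\Big(\frac M{R^2}+t\log R\Big).\tag{9}$$

Since $\delta^{-d}\le M^2$, the fourth statement of Proposition 8 now yields

$$t^2\le C\,\frac MR\Big(\frac M{R^2}+t\log R\Big).$$

As $R\ge2$, it follows that $t\le C\frac MR\log R$. This proves the first claim.

By (6), the union of the cones $V_j$ is covered by at most $Ct$ members of $\mathcal D$. By the third statement of Proposition 8, their total measure is at most $C(\sum_j\mu(W_j)+t/m)$. From (8) and (9) we get

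$$|U'\cap Z(Y,U,\delta)|\le C\Big(\frac M{R^2}+t\log R\Big)\le C\,\frac MR\log^2R.\qquad∎$$

We can now prove the main result.

**Theorem 10.** *Let $q\ge2$ and $\varepsilon,\theta\in(0,1]$. There is a template $(U,b)$ with $b\le\varepsilon$ and $|U|\le C(\theta\varepsilon)^{-(q-1)}\log\frac2{\theta\varepsilon}$ such that the following statements hold for all $Y,Y'\in\mathcal K$.*

1. *$Y\subseteq A(Y)\subseteq Y+\varepsilon B$.*
2. *$Y\subseteq Y'$ implies $A(Y)\subseteq A(Y')$.*
3. *$d_H(A(Y),A(Y'))\le(1+\theta)\,d_H(Y,Y')$.*
4. *The number of facets of $A(Y)$, and the number of scalarizations in every run of Algorithm 1, is at most*
$$C(\theta\varepsilon)^{-(q-1)/2}.$$

*The constant $C$ depends only on $q$.*

*Proof.* Let $\ell:=\lceil(80/(\theta\varepsilon))^{1/2}\rceil$ and $M_0:=2q\ell^d$. Let $J$ be the smallest positive integer such that $R=2^{qJ+1}$ satisfies

$$C_0\frac{M_0}R\log R<1.\tag{10}$$

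Set $\ell_k:=(k+1)\ell$ for $0\le k<J$, and $\ell_J:=\ell$. For $0\le k\le J$ define

$$\delta_k:=\ell_k^{-2},\qquad M_k:=2q\ell_k^d,\qquad m_k:=2^{qk}M_0,\qquad R_k:=\frac{2m_k}{M_k}.$$

Since $k+1\le2^k$, we have $2^{k+1}\le R_k\le2^{qk+1}$.

Let the layer $U_k$ consist of $m_k$ independent samples from $\mu$. We apply Proposition 9 with $\ell_k$, $U_k$ and $U_{k+1}$, using only its first statement for $k=J$. The total failure probability is at most $\sum_k2R_k^{-4}\le\frac2{15}$. Fix an outcome for which all these conclusions hold and all samples are distinct.

Let $U:=U_0\cup\dots\cup U_J$, and let $b:=\beta_k$ on $U_k$, where

$$\beta_0:=\frac\varepsilon{1+\theta},\qquad\beta_{k+1}:=\beta_k+21\delta_k.$$

The minimality of $J$ gives $R_J\le CM_0\log M_0$. Hence $|U|\le2m_J=M_0R_J$ satisfies the stated bound. Moreover,

$$\beta_J+4\delta_J\le\beta_0+\Big(\frac{21\pi^2}6+4\Big)\ell^{-2}\le\beta_0+\frac{\theta\varepsilon}2\le\varepsilon.$$

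By (10) and Proposition 9, the set $Z(Y,U_J,\delta_J)$ is empty for every $Y\in\mathcal K$. Lemma 7 now gives $h_{A(Y)}\le h_Y+\varepsilon$ on $\mathbb S$. The first three statements follow from this and Proposition 2.

By Proposition 6, it remains to count the directions chosen in a run of Algorithm 1. Let $U_{-1}:=\emptyset$, $\delta_{-1}:=\delta_0$ and $Z^k:=Z(Y,U_k,\delta_k)$. Let $t_k$ be the smallest number of $\delta_k$-narrow sets with union $Z^k$. Proposition 8 gives $t_{-1}\le C\delta_0^{-d/2}\le CM_0$, because disjoint cones have total measure at most one. Proposition 9 gives

$$\sum_{k=0}^{J-1}\big(t_k+|U_{k+1}\cap Z^k|\big)\le CM_0\sum_{k=0}^\infty\frac{(k+1)^d(qk+1)^2}{2^{k+1}}\le CM_0.\tag{11}$$

No direction is chosen twice. At most $M_0$ chosen directions lie in $U_0$. By (11), at most $CM_0$ of them lie in one of the sets $U_k\cap Z^{k-1}$ with $k\ge1$.

Consider any other chosen direction $u$. Then $u\in U_k\setminus Z^{k-1}$ for some $k\ge1$. We call the smallest $j\ge0$ with $u\notin Z^j$ the *type* of $u$. We have $j\le k-1$ and $u\in Z^{j-1}$, where $Z^{-1}=\mathbb S$.

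When $u$ is chosen, its inequality defines a facet of $A(Y_{inner})$. Monotonicity and Lemma 7 give

$$h_{Y_{inner}}(u)+\beta_k=h_{A(Y_{inner})}(u)\le h_{A(Y)}(u)\le h_Y(u)+\beta_j+4\delta_j.$$

Since $\beta_k-\beta_j\ge21\delta_j$ and $\delta_{j-1}\le4\delta_j$, we obtain

$$h_Y(u)-h_{Y_{inner}}(u)\ge17\delta_j>4\delta_{j-1}.$$

The set $Y_{inner}$ contains a maximizer for every direction chosen earlier. Hence no earlier direction shares a $\delta_{j-1}$-narrow set with $u$. There are thus at most $t_{j-1}$ directions of type $j$. Summing over $j$ and using (11), we conclude that at most $CM_0\le C(\theta\varepsilon)^{-d/2}$ directions are chosen. ∎

The order in $\varepsilon$ cannot be improved, even without monotonicity.

**Example 11.** Let $Y=B$ and let $\varepsilon$ be small. If a polytope lies between $B$ and $(1+\varepsilon)B$, its facet inequalities cut off the whole sphere of radius $1+2\varepsilon$. Each of them cuts off a cap of angular radius at most $C\sqrt\varepsilon$. So there are at least $c\varepsilon^{-(q-1)/2}$ facets.

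Likewise, the convex hull of fewer than $c\varepsilon^{-(q-1)/2}$ points of $B$ has Hausdorff distance greater than $2\varepsilon$ from $B$. A deterministic method which accesses $Y$ only through the problems (P$(u)$) cannot distinguish $B$ from the convex hull of the points it has received. It therefore needs at least $c\varepsilon^{-(q-1)/2}$ scalarizations to guarantee the error $\varepsilon$.

Theorem 10 allows set iterations to be rounded in every step, at the optimal size and without losing convergence.

**Corollary 12.** *Let $\Psi$ map the nonempty compact convex subsets of $2B$ into $\mathcal K$. With $A$ from Theorem 10, let $Y_0:=2B$ and $Y_{k+1}:=A(\Psi(Y_k))$. In each of the following cases, $Y_k$ converges to a polytope $Y_\infty$ with at most $C(\theta\varepsilon)^{-(q-1)/2}$ facets.*

1. *$\Psi$ is monotone. Then the sequence is decreasing, and $Y_k$ lies between the $k$-th iterates of $2B$ under $\Psi$ and under $\Psi(\cdot)+\varepsilon B$.*
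2. *$\Psi$ has a Lipschitz constant $\gamma<1/(1+\theta)$ with respect to $d_H$. Then the convergence is linear, and $Y_\infty$ has distance at most $\varepsilon/(1-\gamma)$ from the fixed point of $\Psi$.*

*Proof.* In the first case we have $Y_1\subseteq Y_0$, and the inclusions follow by induction. One subset of $U$ of the stated size is the set of facet normals of infinitely many $Y_k$. The inequalities with these normals and the limiting right-hand sides describe $Y_\infty=\bigcap_kY_k$.

In the second case $A\circ\Psi$ is a contraction, so $Y_\infty=A(\Psi(Y_\infty))$. For the fixed point $Y^*$ of $\Psi$ we get $d_H(Y_\infty,Y^*)\le\varepsilon+\gamma\,d_H(Y_\infty,Y^*)$. ∎

**Remark 13.** For bodies with $rB\subseteq Y\subseteq B$, polarity gives an inner version. The polytope $r\,A(rY^\circ)^\circ$ is monotone in $Y$, lies between $(1+\varepsilon/r)^{-1}Y$ and $Y$, and has at most $C(\theta\varepsilon)^{-(q-1)/2}$ vertices. Some restriction on $Y$ is needed here. A monotone inner approximation with nonempty values on all of $\mathcal K$ fixes every singleton and is therefore the identity.

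## 4 Bounds for idempotent approximations

Let $A$ map the nonempty compact convex subsets of $Q$ to polytopes contained in $Q$, so that it can be applied twice. Suppose that $A$ is monotone, $Y\subseteq A(Y)$ and $A(A(Y))=A(Y)$. If two values $P,P'$ of $A$ intersect, then

$$P\cap P'\subseteq A(P\cap P')\subseteq A(P)\cap A(P')=P\cap P'.$$

So the values of $A$ are closed under nonempty intersections. This property alone forces a larger exponent.

**Theorem 14.** *Let $q\ge2$ and $\varepsilon\in(0,\frac12]$. Let $\mathcal F$ be a family of polytopes in $\mathbb R^q$ such that*

1. *every convex body in $B$ has Hausdorff distance at most $\varepsilon$ from a member of $\mathcal F$, and*
2. *$P\cap P'\in\mathcal F$ whenever $P,P'\in\mathcal F$ have a common interior point.*

*Then some member of $\mathcal F$ has at least $c\,\varepsilon^{-q(q-1)/(q+1)}$ facets, where $c>0$ depends only on $q$.*

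*Proof.* After decreasing $c$, we may assume that $\varepsilon$ is small in terms of $q$. Set

$$\alpha:=\varepsilon^{q/(q+1)},\qquad\tau:=\alpha^2/6,\qquad p:=\tau/\varepsilon.$$

Then $\tau\le\varepsilon$ and $128\varepsilon\le\alpha$. We look for a ball which is contained in many members of $\mathcal F$ and nearly touches their boundaries in separated directions.

For $u\in\mathbb S$ and $s\in4\varepsilon\mathbb Z\cap[\frac14,\frac12]$, choose $P_{u,s}\in\mathcal F$ within distance $\varepsilon$ of $\{y\in B\mid u^Ty\le s\}$. Define

$$\rho_{u,s}(x):=\min_{w\in\mathbb S}\big(h_{P_{u,s}}(w)-w^Tx\big).\tag{12}$$

If this number is positive, it is the radius of the largest ball with center $x$ in $P_{u,s}$. For $x\in\frac18B$, the corresponding radius for the approximated body is $s-u^Tx$. Hence

$$|\rho_{u,s}(x)-s+u^Tx|\le\varepsilon\qquad\text{for }x\in\tfrac18B.\tag{13}$$

Let $x\in\frac1{16}B$, and let $w$ attain the minimum in (12). Then $\rho_{u,s}(x+v)\le\rho_{u,s}(x)-w^Tv$ for all $v$. For $\|v\|\le\frac1{16}$, this and (13) give $(w-u)^Tv\le2\varepsilon$. Thus

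$$\|w-u\|\le32\varepsilon.\tag{14}$$

It follows that $x\mapsto\rho_{u,s}(x)+u^Tx$ is $32\varepsilon$-Lipschitz on $\frac1{16}B$.

Choose $(x,r)$ uniformly from $\frac1{16}B\times[\frac13,\frac5{12}]$. Let $H_u$ be the event that

$$r\le\rho_{u,s}(x)\le r+\tau\quad\text{for some }s.\tag{15}$$

For fixed $x$, each $s$ contributes an interval of values $r$ of length $\tau$. By (13) these intervals are disjoint, and at least $c/\varepsilon$ of them lie in $[\frac13,\frac5{12}]$. There are at most $C/\varepsilon$ of them in total. Hence $cp\le\Pr(H_u)\le Cp$.

We claim that

$$\Pr(H_u\cap H_{u'})\le Cp^2\qquad\text{if }a:=\|u-u'\|\ge128\varepsilon.\tag{16}$$

If both events occur with the indices $s$ and $s'$, then $|\rho_{u,s}(x)-\rho_{u',s'}(x)|\le\tau$. By (13) this requires $|s-s'|\le a/16+3\varepsilon\le a$, which leaves at most $Ca/\varepsilon^2$ pairs $(s,s')$. For each pair, the function $\rho_{u,s}-\rho_{u',s'}$ increases on $\frac1{16}B$ at a rate of at least $a-64\varepsilon\ge a/2$ in the direction $(u'-u)/a$. The condition on $x$ therefore has probability at most $C\tau/a$. Given $x$, the condition on $r$ has probability at most $12\tau$. Multiplying these three bounds proves (16).

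Choose at least $c\alpha^{-d}$ *centers* on $\mathbb S$ with pairwise distances at least $7\alpha$. Within distance $\alpha$ of each center, choose a maximal set of unit vectors with pairwise distances at least $128\varepsilon$. We call this set a *cluster*. Its size $N$ is of order $(\alpha/\varepsilon)^d$. Since $\alpha^{q+1}=\varepsilon^q$, we have $c\le Np\le C$.

Let $\xi$ be the number of directions $u$ in a given cluster for which $H_u$ occurs. Then $\mathbb E\xi\ge c$, and $\mathbb E\xi^2\le C$ by (16). Therefore

$$\Pr(\xi>0)\ge\frac{(\mathbb E\xi)^2}{\mathbb E\xi^2}\ge c.$$

Consequently there is a pair $(x,r)$ for which at least $c\alpha^{-d}$ clusters contain a direction satisfying (15). Select one corresponding pair $(u,s)$ from each such cluster, and let $P$ be the intersection of the selected polytopes $P_{u,s}$. All of them contain $\{x\}+rB$, so $P\in\mathcal F$.

For a selected pair, let $w$ attain the minimum in (12). The ray from $x$ in direction $w$ leaves $P$ at a distance of at most $r+\tau$. Let $w'$ be the outer unit normal of a facet of $P$ containing the exit point. The hyperplane of this facet has distance at least $r$ from $x$. Thus

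$$w^Tw'\ge\frac r{r+\tau}\ge1-3\tau,\qquad\text{so that}\qquad\|w'-w\|\le\sqrt{6\tau}=\alpha.$$

By (14), $w'$ lies within distance $3\alpha$ of the center of the cluster. Different clusters therefore give different facets. Hence $P$ has at least $c\alpha^{-d}=c\,\varepsilon^{-q(q-1)/(q+1)}$ facets. ∎

The following example shows that this bound is tight. It uses the theorem of Andrews [1] that a polytope in $\mathbb R^q$ with integer vertices and volume $V>0$ has at most $CV^{(q-1)/(q+1)}$ vertices.

**Example 15.** For a positive integer $N$ consider the half-spaces $\{y\mid a^Ty\le\beta\}$ with

$$a\in\mathbb Z^q,\qquad\|a\|_\infty=N,\qquad\beta\in\mathbb Z,\qquad|\beta|\le qN.$$

For a nonempty compact convex set $Y\subseteq Q$, let $A_N(Y)$ be the intersection of those half-spaces which contain $Y$. Then $Y\subseteq A_N(Y)\subseteq Q$, and $A_N$ is monotone and idempotent.

Every unit vector lies within distance $C/N$ of some $a/\|a\|$. In these directions the support functions of $A_N(Y)$ and $Y$ differ by at most $1/N$. Both functions are $\sqrt q$-Lipschitz, so $d_H(A_N(Y),Y)\le C/N$.

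Take a minimal system of these inequalities describing $A_N(Y)$. Divide it into $2q$ groups according to a coordinate $a_i=\pm N$. Within a group, no vector $(a,\beta)$ is a convex combination of the others. After deleting the constant coordinate, these vectors are thus the vertices of an integer polytope in $[-qN,qN]^q$. If this polytope has empty interior, we form successive pyramids over it with integer apices in the same box, which preserves all vertices. By Andrews' theorem, the group has at most $CN^{q(q-1)/(q+1)}$ elements.

For $N=\lceil C/\varepsilon\rceil$ we obtain the error $\varepsilon$ with at most $C\varepsilon^{-q(q-1)/(q+1)}$ facets.

## 5 Conclusion

In every fixed dimension $q\ge2$, the compact convex subsets of the unit ball admit a monotone and Lipschitz continuous outer $\varepsilon$-approximation with $O(\varepsilon^{-(q-1)/2})$ facets. A dual Benson type algorithm computes it with the same optimal order of scalarizations. If idempotence is required in addition to monotonicity, the optimal exponent for the number of facets rises to $q(q-1)/(q+1)$.

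The constants depend on $q$ and have not been optimized, and the template is obtained by a random choice. Our bounds count facets and scalarizations. They do not cover the polyhedral computations in Algorithm 1, and for $q\ge4$ they do not give the same order for the number of vertices.
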